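# A Short Proof That the Corrected Block Active-Set Method Does Not Stall

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd, Chin, Nocedal and Oztoprak showed that their corrected block active-set method, applied to a strictly convex quadratic with an ℓ₁ regularization term, takes a nonzero step from every non-stationary iterate. Their proof carries an invariant through all passes of the correction loop. We replace this induction by a single inner product, formed from the last two trial points. The accompanying step inequality and descent property follow in a few lines. The argument also covers an arbitrary starting point, except for one equality in the original statement, which we show can be false at the initial iteration. Finally, among matrices with nonzero principal minors, the nonzero-step property holds for all linear terms and starting points exactly when the matrix is a P-matrix.

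## 1 Introduction

The problem studied in this note is

$$\min_{x\in\mathbb{R}^n}\ \varphi(x)=\tfrac12x^TQx+q^Tx+\mu\|x\|_1, \tag{1.1}$$

with $Q$ symmetric positive definite and $\mu>0$. Writing $w(x)=Qx+q$, a point $x$ is stationary, and hence optimal, when

$$w_i(x)=-\mu\operatorname{sgn}(x_i)\ \text{ if }x_i\ne0,\qquad |w_i(x)|\le\mu\ \text{ if }x_i=0. \tag{1.2}$$

The corrected block active-set method of Byrd, Chin, Nocedal and Oztoprak [1] predicts the signs of the solution and solves a linear system for a trial point. Zero variables that move against their prediction are fixed at zero, and the system is solved again, as often as necessary. The main theorem of [1], Theorem 4.1, says that this process cannot end at the non-stationary point from which it started.

When only one variable is released, the corresponding fact is classical; see Lawson and Hanson [7, Lemma 23.17]. The block method of Dessole, Dell'Orto and Marcuzzi [3] can fall back on that case, because it withdraws released variables one at a time. Related correction loops appear in [5, 6]. For the method of [1], which withdraws many variables at once, the only earlier proof we know is the original one. It divides the indices into four classes and interprets each pass as an auxiliary quadratic program. It then shows, by induction over the passes, that some released variable violating (1.2) always remains free.

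Our contribution is a proof that needs neither the four classes, the auxiliary programs, nor the induction. We look at the variables that have just been fixed, and show that *the gradient at the new iterate differs from the gradient at the old iterate in one of the coordinates fixed last*. The two iterates are therefore different. This argument does not require the old iterate to be a subspace minimizer, so it also applies at the initial iteration.

The ingredients are elementary and are not ours. Pairing the difference of two complementary solutions with the difference of their gradients is the standard uniqueness argument for linear complementarity problems [2]. It also underlies the cube orientations of [8, 9]. The sign property (2.3) below is used in [1], as is the termwise evaluation of the directional derivative in Corollary 3.2. The simplification comes from applying the uniqueness argument to the last two trial points.

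**Notation.** We write $w^k=w(x^k)$ and set $\operatorname{sgn}(0)=0$. A *sign vector* is an element $s$ of $\{-1,0,1\}^n$. The index sets $P,N,A$ of [1] are the sets on which $s_i$ equals $1,-1,0$, respectively. All references to [1] are to the report of June 2012.

## 2 The Corrected Block Active-Set Method

The *trial point* of a sign vector $s$ is the solution $y$ of

$$y_i=0\ \text{ if }s_i=0,\qquad w_i(y)=-\mu s_i\ \text{ if }s_i\ne0. \tag{2.1}$$

It exists and is unique because the principal submatrices of $Q$ are nonsingular. In this notation, Algorithm 4.1 of [1] reads as follows. We omit the stopping test, which plays no role here.

**Algorithm 2.1: Corrected Block Active-Set Algorithm [1]**

Choose any $x^0$ and set $s^{-1}=\operatorname{sgn}(x^0)$.

**for** $k=0,1,\dots$

1. Predict the signs:

$$s_i=\begin{cases}s_i^{k-1}&\text{if }s_i^{k-1}\neq0\text{ and }s_i^{k-1}x_i^k\ge0,\\ -\operatorname{sgn}(w_i^k)&\text{if }s_i^{k-1}=0\text{ and }|w_i^k|\ge\mu,\\ 0&\text{otherwise.}\end{cases} \tag{2.2}$$

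2. Compute the trial point $y$ of $s$ and the set $V=\{i: x_i^k=0,\ s_iy_i<0\}$. If $V\ne\emptyset$, make a *correction*: set $s_i\leftarrow0$ for all $i\in V$, and repeat Step 2.

3. Set $x^{k+1}=y$ and $s^k=s$.

**end(for)**

Each correction shrinks the support of $s$, so Step 2 terminates. For every $k\ge0$, $s_i^{k-1}=0$ implies $x_i^k=0$.

We need one further property. At any moment of Step 2,

$$x_i^k=0\ \text{ and }\ s_i\ne0\quad\Longrightarrow\quad s_iw_i^k+\mu\le0. \tag{2.3}$$

Indeed, a nonzero $s_i$ still has the value assigned in (2.2). If it comes from the second line, (2.3) is immediate. If it comes from the first, then $s_i^{k-1}\ne0=x_i^k$, which excludes $k=0$. Thus $x^k$ is the trial point of $s^{k-1}$, and (2.3) holds with equality.

## 3 The Nonzero-Step Theorem

The statement involves the vectors

$$d^k=x^{k+1}-x^k,\qquad g^k=Qx^k+q+\mu s^k,$$

and two index sets,

$$S^k=\{i: s_i^{k-1}x_i^k<0\},\qquad T^k=\{i: s_i^{k-1}=0,\ s_i^k\ne0\}.$$

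The set $S^k$ consists of the previously free variables that Step 1 fixes, so $x_i^k\ne0=x_i^{k+1}$ for each $i\in S^k$. The set $T^k$ consists of the newly freed variables.

**Theorem 3.1** (cf. [1, Theorem 4.1]). *Let $Q$ be symmetric positive definite, let $k\ge0$, and suppose that the iterate $x^k$ of Algorithm 2.1 is not stationary. Then $x^{k+1}\ne x^k$. Moreover, either $S^k\neq\emptyset$, so that a nonzero variable is set to zero, or $S^k=\emptyset$ and*

$$(g^k)^Td^k=-(d^k)^TQd^k<0. \tag{3.1}$$

*In the latter case, if $x^k$ is the trial point of $s^{k-1}$ (as it always is for $k\ge1$), then also*

$$(g^k)^Td^k=\sum_{i\in T^k}g_i^kd_i^k. \tag{3.2}$$

**Proof.** Suppose first that a correction is made. Let $s,y,V$ be the quantities in Step 2 just before the last correction, and let $z=x^{k+1}$. For $i\notin V$, the points $y$ and $z$ satisfy the same equation in (2.1), so $z_i=y_i$ or $w_i(z)=w_i(y)$. For $i\in V$, we have $z_i-y_i=s_i|y_i|\ne0$ and $w_i(y)=-\mu s_i$. Since $Q(z-y)=w(z)-w(y)$,

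$$0<(z-y)^TQ(z-y)=\sum_{i\in V}|y_i|\,\bigl(s_iw_i(z)+\mu\bigr). \tag{3.3}$$

If $z$ were $x^k$, no term of this sum would be positive, by (2.3). Hence $x^{k+1}\ne x^k$.

Suppose next that no correction is made and that $x^{k+1}=x^k$. Then $x^k$ satisfies (2.1) with the signs (2.2). Where $s_i\ne0$, we have $w_i^k=-\mu s_i$ and $s_ix_i^k\ge0$. Where $s_i=0$, we have $x_i^k=0$, and (2.2) then forces $|w_i^k|<\mu$. So $x^k$ satisfies (1.2), contrary to assumption. This proves the first claim.

Now let $S^k=\emptyset$, so that only variables with $x_i^k=0$ are fixed in Steps 1 and 2. If $s_i^k=0$, then $d_i^k=0$. If $s_i^k\ne0$, then $g_i^k=w_i^k-w_i^{k+1}=-(Qd^k)_i$. Summing over $i$ gives (3.1). Finally, an index $i\notin T^k$ with $s_i^k\ne0$ has $s_i^k=s_i^{k-1}$, and therefore $g_i^k=0$ when $x^k$ is the trial point of $s^{k-1}$. This gives (3.2). □

We also recover the descent property of the method.

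**Corollary 3.2** (cf. [1, Corollary 4.2]). *If $Q$ is symmetric positive definite, $k\ge0$, and $x^k$ is not stationary, then the directional derivative $D\varphi(x^k;d^k)$ is negative.*

**Proof.** Let $i\notin S^k$. If $x_i^k\ne0$, then $s_i^k=\operatorname{sgn}(x_i^k)$. If $x_i^k=0$, then $|d_i^k|=s_i^kd_i^k$, because Step 2 ended with $V=\emptyset$. In both cases, index $i$ contributes $g_i^kd_i^k$ to $D\varphi(x^k;d^k)$. When $S^k=\emptyset$, the claim is therefore (3.1).

When $S^k\ne\emptyset$, we have $k\ge1$, so $x^k$ is the trial point of $s^{k-1}$. Each $i\in S^k$ has $w_i^k=\mu\operatorname{sgn}(x_i^k)$ and $d_i^k=-x_i^k$, and contributes $-2\mu|x_i^k|<0$. Consider any other index with $d_i^k\neq0$. If $x_i^k\ne0$, then $g_i^k=0$. If $x_i^k=0$, then $g_i^kd_i^k=(s_i^kw_i^k+\mu)|d_i^k|\le0$ by (2.3). The total is thus negative. □

### 3.1 Relation to the original statement

Relations (3.1) and (3.2) together give formula (4.6) of [1]. Two details deserve comment.

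First, the index sets of [1] are overwritten during the correction loop. We have taken $S^k$ before the loop, as in the case distinction of the original proof. The loop can only enlarge this set, so (3.1) and (3.2) also apply when it is empty after the loop. It makes no difference whether $s^k$ and $T^k$ are taken before or after the loop, because every corrected variable has $d_i^k=0$.

Second, [1] states (3.2) without a condition on $x^k$. At $k=0$ the condition cannot be dropped. Take

$$Q=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad q=\begin{pmatrix}-3\\1\end{pmatrix},\qquad \mu=1,\qquad x^0=\begin{pmatrix}3\\0\end{pmatrix}.$$

Then $w^0=(3,-2)$, the point $x^0$ is not stationary, and $S^0=\emptyset$. Step 1 gives $s=(1,1)$, whose trial point is $(2/3,-2/3)$. One correction yields $s^0=(1,0)$ and $x^1=(1,0)$. The left side of (3.2) is $-8$, while the right side is $0$.

Theorem 3.1 therefore contains the whole original statement for $k\ge1$. For $k=0$, it gives the nonzero step and the strict inequality (3.1) from every non-stationary starting point. It gives (3.2) as well whenever $x^0$ is the trial point of its own sign vector, for example when $x^0=0$.

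### 3.2 The property of Q that is needed

Conditions (1.2) and Algorithm 2.1 make sense for any square matrix with nonzero principal minors, symmetric or not. The matrix is a *P-matrix* if all these minors are positive. By a theorem of Fiedler and Pták [4], $Q$ is a P-matrix if and only if every $u\ne0$ has an index $i$ with $u_i(Qu)_i>0$. We use this result only in the following supplement to Theorem 3.1.

**Proposition 3.3.** *Let $\mu>0$, and let $Q$ be a real square matrix with nonzero principal minors. Then $Q$ is a P-matrix if and only if, for all $q$ and $x^0$, Algorithm 2.1 gives $x^{k+1}\ne x^k$ whenever $x^k$ violates (1.2).*

**Proof.** The first claim of Theorem 3.1 used positive definiteness only to obtain a positive term in the sum (3.3). These terms are the products $u_i(Qu)_i$, $i\in V$, for $u=z-y\ne0$, and the remaining products vanish. The proof therefore applies to every P-matrix.

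If $Q$ is not a P-matrix, take a minimal index set $F$ with $\det Q_{FF}<0$. Choose $j\in F$ and put $G=F\setminus\{j\}$. Then $\det Q_{GG}>0$, where the empty determinant is $1$. Let $x^0$ be the indicator vector of $G$, and choose $q$ so that $w^0$ equals $-\mu$ on $G$, $-\mu-1$ at $j$, and $0$ elsewhere. Then $x^0$ violates (1.2), and Step 1 gives the indicator vector of $F$. Its trial point satisfies $Q_{FF}(y-x^0)_F=e_j$, where $e_j$ is the unit vector at $j$. By Cramer's rule,

$$y_j=\det Q_{GG}/\det Q_{FF}<0.$$

Thus $V=\{j\}$. The next trial point is $x^0$, and so $x^1=x^0$. □

## 4 Final Remarks

The nonzero-step theorem rests on the sign property (2.3) and the identity (3.3). Neither requires a nondegeneracy assumption or any information about the earlier trial points. Like their counterparts in [1], our results concern a single iteration. They do not assert that the full step decreases $\varphi$, and they do not exclude cycles of several iterations, for which [1] proposes a separate safeguard.
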